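# Fault Injection and Stable Approximate BAR Nash Equilibria in Symmetric Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A BAR Nash equilibrium (BARNE) is globally stable if it remains an equilibrium for every number $f$ of Byzantine agents up to a given bound. Exact globally stable BARNE need not exist. We show that approximate ones exist in every large symmetric game with finitely many actions and payoffs in $[0,1]$, provided the agents can communicate freely and share a public coin. A leader secretly orders a random number of agents to imitate a worst-case attack. In a one-shot game with $n$ agents, this protocol tolerates $\bar f$ Byzantine agents with additive ex ante error at most $4\sqrt{\bar f/n}$, whatever the number of actions. The rate is worst-case optimal among all protocols for $8\le \bar f\le n/4$. If the game is repeated, and the agents are patient and observe their own payoffs, a single protocol is an $\varepsilon$-BARNE for all $f<n/2$ once $n$ exceeds a constant times $\varepsilon^{-2}$. Finally, in anonymous games with a fixed number of actions, the threshold for approximate BAR-strong equilibrium is of order $n^{2/3}$.

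## 1 Introduction

A blockchain protocol is run by faulty, obedient and self-interested nodes, in proportions its designer does not know. For this Byzantine–Altruistic–Rational (BAR) setting [2], Reynouard, Laraki and Gorelkina [1] introduced the BAR Nash equilibrium (BARNE), in which each rational agent maximises its worst-case payoff against the Byzantine agents. The refinement that matters for design is *global stability*: the same protocol should be a BARNE for every number of Byzantine agents up to a bound.

The existence theorem of [1] covers BARNE at a known number of faults. It does not cover the stable refinements, and [1] gives a congestion game in which global stability fails. For the Verifier's dilemma, its authors obtain global stability by combining fines with forced errors in the style of TrueBit [3]. This leaves a general question. Is stability a fortunate feature of a few games, or can a designer always provide it?

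We show that in large symmetric games the designer can always provide it approximately, and that forced errors are the means. An agent's worst-case payoff is bounded, and it is non-increasing in the number of attackers. If that number is drawn from a long range, a few more attackers therefore make little difference on average. Our protocol stages an attack of secret random size against itself. Real Byzantine agents then have little left to destroy, so a rational agent has little need to know how many there are.

The closest general result we know is that of Gradwohl and Reingold [4]. For anonymous games with a fixed number of actions, they obtain approximate equilibria tolerating on the order of $\sqrt n$ faults, which is the scale at which independent play fluctuates. Other robustness results for large games assume continuous payoffs or small individual influence [4, 5, 6]. This excludes quorums and capacity thresholds. Vasal and Berry [7] give sufficient conditions for exact fault tolerance. Abraham, Dolev, Gonen and Halpern [8] introduced the notion called BAR-strong equilibrium in [1]. They show how to implement a mediated equilibrium of that kind by communication, when one exists.

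Several of our ingredients have precedents. Díaz, Mitsche, Rustagi and Saia [9] use a mediator to obtain, in a virus inoculation game, the welfare benefit of malicious players who are not present. Trick questions sustain monitoring in Rahman [10]. Correlated recommendations are used against the Verifier's dilemma in [11], with a known number of faults. Our repeated protocol borrows review periods from Radner [12] and leader replacement from PBFT [13].

**Our contributions.** Throughout, action sets are finite, payoffs lie in $[0,1]$, and agents have free communication and a public coin. First, we establish approximate stability in symmetric games, with no continuity assumption and no dependence on the number of actions:

- Every one-shot symmetric game has a $4\sqrt{\bar f/n}$-BARNE that is globally stable up to $\bar f$ faults. The Byzantine agents also cannot lower anyone else's payoff by more than this amount (Theorem 1). For a fixed error, the tolerance is thus linear in $n$.
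- For $8\le\bar f\le n/4$, no protocol has a better worst-case rate, even with a trusted mediator (Theorem 2). In some games forced errors are necessary (Example 1).
- Repetition removes this barrier. For $n\ge 676/\varepsilon^2$ and a suitable horizon, one protocol is an $\varepsilon$-BARNE for every $f<n/2$. It uses no trusted party, and each agent needs to observe only its own payoff (Theorem 3).

Second, we show that linear tolerance in the one-shot game depends on both symmetry and the max-min criterion (Theorem 4):

- In anonymous games with a fixed number of actions, BAR-strong equilibria with vanishing error exist against $o(n^{2/3})$ deviators.
- With $12n^{2/3}$ Byzantine agents, they can fail to exist even in symmetric games. Approximate global stability can fail at the same point once there are two payoff functions.

Our errors are additive and measured before play. The theorems assert existence, and say nothing about the efficiency of the equilibria or the cost of computing them.

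## 2 BAR Model and Approximate Equilibria

### 2.1 Model Primitives

The agents $N=\{1,\dots,n\}$ choose actions simultaneously from a finite set $A$, and agent $i$ receives $u_i\in[0,1]$. The game is *anonymous* if $u_i$ depends only on $i$'s action and the multiset of the other actions. It is *symmetric* if, in addition, all agents have the same payoff function $u$. We write $u(x;\,\cdot\,)$ with the agent's own action first, and extend $u$ to random actions by expectation.

Before acting, the agents communicate synchronously at no cost. They have authenticated private channels, a broadcast channel, private coins, and a public coin whose draws are unpredictable. Third parties do not observe private traffic. A *protocol* $\tau$ prescribes every agent's messages and actions. We write $U_i$ for the expected payoff. Our impossibility results also cover protocols that use trusted devices.

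The Byzantine set $F$, of size $f$, is fixed before the protocol starts. Its members pool their information and follow an arbitrary joint strategy $s_F$. Altruistic agents follow $\tau$, and we ask whether rational agents wish to do so too. The number of rational agents then plays no role for BARNE [1, Lemma 1]. In expressions such as $U_i(s_F,s_i,\tau)$, all unlisted agents follow $\tau$.

### 2.2 Stable BARNE and BAR-Strong Equilibrium

**Definition 1.** A protocol $\tau$ is an **$\varepsilon$-BARNE at $f$** if, for all $F$ of size $f$, all $i\notin F$ and all strategies $s_i$,
$$\inf_{s_F}U_i(s_F,s_i,\tau)\ \le\ \inf_{s_F}U_i(s_F,\tau)+\varepsilon .$$
It is a **globally stable $\varepsilon$-BARNE at $\bar f$** if this holds for all $f\le\bar f$.

Local stability asks for the same inequality on an interval of values of $f$.

**Definition 2.** A protocol $\tau$ is an **$(\bar f,\bar g)$ $\varepsilon$-BAR-strong equilibrium** if the following hold for all disjoint $F,G$ with $|F|\le\bar f$ and $1\le|G|\le\bar g$, and all $s_F,s_G$:

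1. $U_i(s_F,\tau)\ge U_i(\tau)-\varepsilon$ for every $i\notin F$;
2. $U_i(s_F,s_G,\tau)\le U_i(s_F,\tau)+\varepsilon$ for some $i\in G$.

Condition 1 alone is called **$\varepsilon$-immunity**. For $\varepsilon=0$ these are the notions of [1, 8], applied to the game with communication. Taking $G=\{i\}$ shows that an $\varepsilon$-BAR-strong equilibrium is a globally stable $\varepsilon$-BARNE.

## 3 Stability in the Stage Game

In this section and the next, the game is symmetric.

### 3.1 The injection protocol

For $x,\sigma\in\Delta(A)$ and $0\le t\le n-1$, let
$$w_t(x,\sigma)=\min_{b\in A^t}u(x;\,b,\sigma^{n-1-t}).$$
This is the worst-case payoff of $x$ when $t$ agents attack and the others play $\sigma$ independently. Set $w_t=w_{n-1}$ for $t\ge n$. An extra attacker can imitate $\sigma$, so $w_t$ is non-increasing in $t$.

The protocol is designed for the interval $q\le f\le q+\delta$. Here $q\ge0$ and $\delta\ge1$ are integers with $q\ne1$ and $q+\delta\le n-1$. Global stability uses only $q=0$. Put
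$$\gamma=\sqrt{\frac{\delta}{n-q}},\qquad M=\lceil 1/\gamma\rceil,\qquad m=(M-1)\delta,\qquad \rho=\frac m{n-q}.$$
Then $1/M\le\gamma$ and $\rho=(M-1)\gamma^2<\gamma<1$, so $q+m\le n-1$. Define
$$W(x,\sigma)=\frac1M\sum_{j=0}^{M-1}w_{q+j\delta}(x,\sigma).$$

**Lemma 1.** *There exist $\sigma\in\Delta(A)$ and distributions $\beta_j\in\Delta(A^{q+j\delta})$, $0\le j<M$, such that for every $a\in A$,*
$$\frac1M\sum_{j=0}^{M-1}u\big(a;\,\beta_j,\sigma^{n-1-q-j\delta}\big)\le W(\sigma,\sigma).$$

*Proof.* The function $W$ is continuous, and it is concave in $x$. As in [1, Theorem 1], Kakutani's theorem gives $\sigma\in\arg\max_xW(x,\sigma)$.

Fix this $\sigma$. Consider the finite zero-sum game in which the maximiser picks $a$, the minimiser picks $(b_0,\dots,b_{M-1})\in\prod_jA^{q+j\delta}$, and the payoff is $\frac1M\sum_ju(a;b_j,\sigma^{n-1-q-j\delta})$. Its value is $\max_xW(x,\sigma)=W(\sigma,\sigma)$. Let the $\beta_j$ be the marginals of an optimal mixed strategy of the minimiser. ∎

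**Algorithm 1: $\mathrm{Inject}(q,\delta)$, with a given leader**

1. *Volunteering.* If $q=0$, set $V=\emptyset$. If $q\ge2$, each agent may broadcast one set of $q$ agents, although the protocol prescribes silence. Let $V$ be the lexicographically first $q$-set that was broadcast by every one of its members. If there is none, everyone plays $\sigma$ and the round ends.
2. *Pool.* The public coin draws a uniformly random set $P\subseteq N\setminus V$ of size $m$.
3. *Injection.* The leader privately draws $J$ uniformly from $\{0,\dots,M-1\}$, and then $b\sim\beta_J$. The set $D$ of *decoys* consists of the first $J\delta$ members of $P$. The leader privately deals out the entries of $b$, one to each member of $V\cup D$.
4. *Play.* A member of $P$ who received an action from the leader plays it. Every other agent plays a fresh private draw from $\sigma$.

Step 1 lets real Byzantine agents coordinate with the decoys. A max-min agent must allow for their doing so, and this limits what it can gain by deviating.

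Let $v_q=(1-\rho)W(\sigma,\sigma)$.

**Lemma 2.** *Algorithm 1 has the following properties.*

*(a) Suppose the leader performs step 3 as prescribed, and all agents outside a set $C$ with $|C|\le q+\delta$ follow the protocol. Then each $i\notin C$ has expected payoff at least $v_q-\gamma$.*

*(b) Let $V$ be a set of $q$ agents who broadcast $V$, play the actions they receive, and otherwise follow the protocol. Let $i\notin V$ be an agent other than the leader, and let everyone else follow the protocol. Then every strategy of $i$ has expected payoff at most $v_q+\gamma$.*

*(c) The expected payoffs of two agents who follow the protocol differ by at most $2\gamma$, whatever the other agents do, including the leader if it is one of them.*

*Proof.* (a) Write $w_t$ for $w_t(\sigma,\sigma)$. Telescoping gives
$$\frac1M\sum_{j=0}^{M-1}w_{q+(j+1)\delta}=W(\sigma,\sigma)-\frac{w_q-w_{q+M\delta}}M\ \ge\ W(\sigma,\sigma)-\gamma. \tag{1}$$
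If no $V$ is selected, $i$ receives at least $w_{q+\delta}$, which is the largest term of the average in (1). This is at least $v_q-\gamma$.

Otherwise $V\subseteq C$. The event $i\notin P$ then has probability $1-\rho$ and is independent of $J$. On this event, condition on steps 1–3 and on the actions of $C$. All agents outside $C\cup D$, including $i$, play independent draws from $\sigma$. Since $|C\cup D|\le q+(J+1)\delta$, agent $i$ receives at least $w_{q+(J+1)\delta}$. By (1), its expected payoff is at least $(1-\rho)(W(\sigma,\sigma)-\gamma)\ge v_q-\gamma$.

(b) The only possible broadcaster outside $V$ is $i$, and $q\neq1$, so $V$ is selected. If $i\notin P$, it receives nothing from the leader. Its action is then independent of $(J,b)$ and of the other agents' draws. The other actions consist of $b$ and $n-1-q-J\delta$ draws from $\sigma$, so Lemma 1 bounds $i$'s conditional payoff by $W(\sigma,\sigma)$. Its expected payoff is therefore at most $(1-\rho)W(\sigma,\sigma)+\rho\le v_q+\gamma$.

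(c) With probability at least $1-2\rho$, neither agent is in a pool. Their actions are then independent draws from $\sigma$, independent of all other actions. Exchanging the two draws exchanges the two payoffs, so the conditional expected payoffs are equal. ∎

### 3.2 Existence of stable approximate BARNE

**Theorem 1.** *Consider any finite symmetric game with payoffs in $[0,1]$.*

1. *Let $1\le\bar f\le n-1$. Run $\mathrm{Inject}(0,\bar f)$ with a leader drawn uniformly from $N$ by the public coin. This protocol is a globally stable $\varepsilon$-BARNE at $\bar f$, and is $\varepsilon$-immune to $\bar f$ faults, with*
$$\varepsilon=2\sqrt{\bar f/n}+\frac{\bar f+1}{n}\ \le\ 4\sqrt{\bar f/n}.$$
2. *Let $q\ne1$, $\delta\ge1$ and $q+\delta\le n-1$. With a trusted outside leader, $\mathrm{Inject}(q,\delta)$ is a $2\sqrt{\delta/(n-q)}$-BARNE at every $f\in[q,q+\delta]$.*

Part 1 needs a single round of private messages. For a fixed error, part 2 gives local stability with a radius linear in $n-q$.

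*Proof.* 1. Let $|F|\le\bar f$ and $i\notin F$. The leader lies in $F$ with probability at most $\bar f/n$, so Lemma 2(a) gives
$$U_i(s_F,\tau)\ge v_0-\gamma-\bar f/n\quad\text{for all }s_F.$$
The leader is $i$ with probability $1/n$, so Lemma 2(b) gives
$$U_i(s_i,\tau)\le v_0+\gamma+1/n\quad\text{for all }s_i.$$
Taking $s_i=\tau_i$ proves immunity. The Byzantine agents may follow $\tau$, so $\inf_{s_F}U_i(s_F,s_i,\tau)\le U_i(s_i,\tau)$. This proves the BARNE inequality.

2. Lemma 2(a) with $C=F$ guarantees $v_q-\gamma$ to an obedient agent. Lemma 2(b), with any $q$-subset $V$ of $F$, holds a deviator to $v_q+\gamma$. ∎

**Remark 1.** Any $\sigma$ that maximises $W(\cdot,\sigma)$ can be used. A designer may thus keep an existing strategy that is a max-min best reply only *on average* over the fault levels, even if it fails at $f=0$. The decoys play the role that trap blocks play in [1].

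### 3.3 Can any protocol do better?

**Theorem 2.** *For $8\le f\le n/4$, there is a symmetric two-action game in which every protocol that is an $\varepsilon$-BARNE at both $0$ and $f$ has $\varepsilon\ge\frac3{128}\sqrt{f/n}$.*

*Proof.* We use a congestion game like that of [1, Example 1], with a gradual loss of capacity. Let $r=\sqrt{fn}$, so that $2f\le r\le n/2$, and let
$$\psi(y)=\max\Big\{-1,\ \min\Big\{1,\ \frac{n/2-y}{r}\Big\}\Big\}.$$
Action 0 pays $1/2$. Action 1 pays $(1+\psi(y))/2$ when $y$ other agents choose it. Let $(a_i)$ be the random profile in a fault-free execution, and put $X=\sum_ia_i$ and $p=X/n$.

With no faults, agent $i$ can communicate as prescribed and then play 1. This gains $\frac12\mathbb E[\mathbf 1_{a_i=0}\,\psi(X)]$. Averaging over $i$ gives
$$\mathbb E[(1-p)\psi(X)]\le2\varepsilon. \tag{2}$$

With $f$ faults, action 0 guarantees $1/2$. The Byzantine agents can communicate as prescribed and then all play 1. Hence $\mathbb E[\mathbf 1_{a_i=1}\,\psi(X-1+Y)]\ge-2\varepsilon$, where $Y$ counts the members of $F$ whose prescribed action was 0. Averaging over $i$, and over the $f$-subsets $F$ of $N\setminus\{i\}$, gives
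$$\mathbb E[p\,\psi(X-1+Y)]\ge-2\varepsilon. \tag{3}$$
Here, given $X\ge1$, the variable $Y\in[0,f]$ is hypergeometric with mean $f(n-X)/(n-1)\ge f(1-p)$. When $X=0$, set $Y=0$.

Subtracting (3) from (2) gives $\mathbb E\,\Phi(X)\le4\varepsilon$, where
$$\Phi(X)=(1-2p)\psi(X)+p\big(\psi(X)-\mathbb E[\psi(X-1+Y)\mid X]\big).$$
The first term is never negative. We distinguish two cases.

- If $|X-n/2|>r/2$, the first term is at least $r/(2n)$. The second is at least $-1/r$, because $\psi$ is non-increasing and $(1/r)$-Lipschitz. Thus $\Phi(X)\ge(\frac12-\frac1f)\sqrt{f/n}\ge\frac38\sqrt{f/n}$.
- If $|X-n/2|\le r/2$, then $p\in[\frac14,\frac34]$, and both arguments of $\psi$ lie in its linear range. The second term is at least
$$\frac{p(1-p)f-p}{r}\ \ge\ \frac{3f/16-3/4}{r}\ \ge\ \frac{3}{32}\sqrt{f/n}.$$

Therefore $4\varepsilon\ge\frac3{32}\sqrt{f/n}$. ∎

The staged attack cannot be dispensed with either.

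**Example 1.** Let $1\le f\le n-1$, and let there be three actions. *Safe* pays $1/2$. *Error* pays $0$, and so is strictly dominated. *Fast* pays $1$ if fewer than $f$ other agents play Error, and $0$ otherwise. Let $\tau$ be an $\varepsilon$-BARNE at both $0$ and $f$.

The Byzantine agents can communicate as prescribed and then all play Error. So $\tau$ must make each agent play Safe with probability at least $1-2\varepsilon$. The agent's fault-free payoff is then at most $1/2+\varepsilon$, and switching to Fast must pay at most $1/2+2\varepsilon$. Consequently, in a fault-free execution, at least $f$ agents play Error with probability at least $1/2-2\varepsilon$.

This also explains why the error is measured before play. For $\varepsilon<1/4$, some agents must sometimes be told to give up $1/2$. In Theorem 1, such instructions are rare for each agent. A designer with transfers can compensate the decoys, as [1] compensates the proposers of trap blocks.

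## 4 Stability in the Repeated Game

Theorem 2 leaves a constant error when a constant fraction of the agents may be Byzantine. Its proof applies round by round to stationary protocols, which repeat a stage protocol independently of the past, as in [1]. We now show that a non-stationary protocol makes the error small.

After each round, every agent observes its own payoff. It may observe more, but the protocol does not use this. In the $T$-round game, $U_i$ is the expected average payoff.

**Theorem 3.** *Let $0<\varepsilon<1$ and $n\ge676/\varepsilon^2$. There is a horizon $T=O(\varepsilon^{-5}\log(2/\varepsilon)\log n)$ such that, for every finite symmetric game with $n$ agents and payoffs in $[0,1]$, the $T$-round game has a protocol that is an $\varepsilon$-BARNE at every $f<n/2$. The protocol uses no trusted party.*

*Restarting it every $T$ rounds gives a $2\varepsilon$-BARNE at every $f<n/2$ in the normalised discounted game, for every discount factor $\lambda\in[1-\varepsilon/(2T),1)$.*

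### 4.1 The protocol

The protocol maintains a lower estimate $q$ of $f$. It raises the estimate when too many agents complain under several successive leaders.

Let $\eta=\varepsilon/13$ and $\delta=\lfloor\eta^2n/2\rfloor$. Then $\delta\ge2$ and $\delta\ge\eta^2n/3$. The *levels* are the multiples of $\delta$ in $[0,n/2)$, and their number $L$ is at most $2/\eta^2$. At each level $q$, the protocol $\mathrm{Inject}(q,\delta)$ is defined and has $\gamma\le\eta$. Put
$$R=\lceil\log_2(1/\eta)\rceil,\qquad B=\lceil LR/\eta\rceil,\qquad K=\Big\lceil\frac{\ln(2nB/\eta)}{2\eta^2}\Big\rceil,\qquad T=BK.$$

**Algorithm 2: Repeated injection**

Start at level $q=0$, with a leader drawn uniformly from $N$ by the public coin. In each of $B$ epochs:

1. Play $\mathrm{Inject}(q,\delta)$ for $K$ rounds, with the current leader and fresh randomness in each round.
2. An agent broadcasts an *alarm* if its average payoff in this epoch is below $v_q-2\eta$.
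3. If at least $\theta_q=\min\{q+\delta,\lceil n/2\rceil\}$ agents raise an alarm, dismiss the leader and draw a new one uniformly from $N$.
4. If this was the $R$-th dismissal at level $q$, and $q+\delta<n/2$, move to level $q+\delta$.

### 4.2 Why is obedience a stable approximate BARNE?

*Proof of Theorem 3.* Fix $F$ with $f<n/2$, and fix $i\notin F$. Let $\bar q$ be the largest level not exceeding $f$. Let $q^*$ minimise $v_q$ over the levels $q\le\bar q$, and write $v^*=v_{q^*}$. We show that obedience guarantees $v^*-9\eta$, and that no strategy guarantees more than $v^*+4\eta$.

Under any strategy profile, let $\mu_{j,t}$ be agent $j$'s expected payoff in round $t$ given the entire past, including the current level and leader. Lemma 2 applies to these conditional expectations, because each round uses fresh draws. Let $\mathcal G$ be the event that, in every epoch, every agent's average payoff is within $\eta$ of the average of its $\mu_{j,t}$. The Azuma–Hoeffding inequality gives
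$$\Pr(\text{not }\mathcal G)\le2nB\,e^{-2K\eta^2}\le\eta .$$

*Obedience.* Let everyone outside $F$ follow the protocol, and let $s_F$ be arbitrary. Suppose the level is $\bar q$ and the leader is outside $F$. Since $f<\bar q+\delta$, Lemma 2(a) shows that on $\mathcal G$ nobody outside $F$ raises an alarm. Since $f<\theta_{\bar q}$, this leader is never dismissed.

The probability that the first $R$ leaders at level $\bar q$ all belong to $F$ is at most $2^{-R}\le\eta$. So with probability at least $1-2\eta$, the event $\mathcal G$ holds, the level never exceeds $\bar q$, and at most $LR\le\eta B$ epochs end in a dismissal.

On that event, consider an epoch at level $q$ that ends without a dismissal. Fewer than $\theta_q\le\lceil n/2\rceil\le n-f$ agents raised an alarm. Hence some $j\notin F$ has average payoff at least $v_q-2\eta$. By Lemma 2(c), $\mu_{i,t}\ge\mu_{j,t}-2\eta$ in every round. Applying $\mathcal G$ to both agents, $i$'s average payoff in the epoch is at least $v_q-6\eta\ge v^*-6\eta$.

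The epochs ending in a dismissal cost at most $\eta$, and the exceptional event costs at most $2\eta$. Therefore
$$U_i(s_F,\tau)\ge v^*-9\eta. \tag{4}$$

*Deviation.* Let $i$ use any strategy $s_i$, and choose $V\subseteq F$ of size $q^*$. Below level $q^*$, the members of $V$ raise an alarm in every epoch. At level $q^*$, they raise none and behave as in Lemma 2(b). In all other respects $F$ follows the protocol.

At a level $q<q^*$ we have $\theta_q\le q+\delta\le|V|$, so every epoch ends in a dismissal. Level $q^*$ is therefore reached after exactly $Rq^*/\delta\le\eta B$ epochs. Its first leader is $i$ with probability $1/n\le\eta$.

Any other leader performs the injection as prescribed. Lemma 2(a) then applies with $C=V\cup\{i\}$, so on $\mathcal G$ only $i$ can raise an alarm. As $\theta_{q^*}\ge2$, that leader stays.

Thus, with probability at least $1-2\eta$, each remaining round is played at level $q^*$ under a leader other than $i$. This event is determined before the round starts, and on it Lemma 2(b) gives $\mu_{i,t}\le v^*+\eta$. The expected payoff of each remaining round is at most $v^*+3\eta$. Including the initial epochs,
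$$\inf_{s_F}U_i(s_F,s_i,\tau)\le v^*+4\eta. \tag{5}$$
Since $13\eta=\varepsilon$, inequalities (4) and (5) prove the first claim.

*Discounting.* With restarts, (4) and (5) hold in every block of $T$ rounds, conditionally on any earlier history. Within a block, each normalised discount weight is at least $\lambda^T/T$. The weights are therefore within total variation distance $1-\lambda^T\le\varepsilon/2$ of uniform, and each bound moves by at most $\varepsilon/2$. ∎

**Remark 2.** The protocol never identifies a deviator. This suits games such as the Verifier's dilemma, where the relevant action, checking a block, is not observed.

## 5 When Does a BAR-Strong Equilibrium Exist?

Fault injection uses two features of the model. Agents care only about the worst attack, and by symmetry one attack is the worst for all of them. Removing either feature changes the threshold in the one-shot game.

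**Theorem 4.**

1. *Every anonymous game with $k\ge2$ actions and payoffs in $[0,1]$ has a protocol, with no trusted party, that is an $(\bar f,\bar g)$ $\varepsilon$-BAR-strong equilibrium with*
$$\varepsilon=11\left(\frac{k^2(\bar f+\bar g)^{3/2}}{n}\right)^{1/3}.$$
2. *If $12n^{2/3}\le f\le n-1$, there is a symmetric two-action game in which no protocol is an $(f,1)$ $\frac15$-BAR-strong equilibrium.*
3. *For the same $f$, there is an anonymous two-action game with two payoff functions in which every protocol that is an $\varepsilon$-BARNE at both $0$ and $f$ has $\varepsilon\ge3/64$.*

Appendix A proves part 1, and Appendix B proves parts 2 and 3. The exponent has a simple source. A coalition of size $f$ can move an action count by about $f$. From its own prescribed actions, it can estimate that count to within about $n/\sqrt f$. The two scales meet at $f=n^{2/3}$.

The proof of part 1 bounds the gain of every coalition member. Its bounds hold in each round given any past, so independent repetition preserves them for every discount factor. For coalitions of this size, this gives an approximate answer to the question in [1] about BAR-strong equilibria of repeated games.

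**Table 1: When can the error be made to vanish as $n\to\infty$?**

| Notion | Class of games | Always possible | Fails in some game |
|---|---|---|---|
| BAR-strong | one-shot, anonymous, fixed $k$ | $\bar f+\bar g=o(n^{2/3})$ | $\bar f\ge12n^{2/3}$ |
| Globally stable BARNE | one-shot, anonymous, fixed $k$ | $\bar f=o(n^{2/3})$ | $\bar f\ge12n^{2/3}$ |
| Globally stable BARNE | one-shot, symmetric, any $k$ | $\bar f=o(n)$ | $\bar f=\Omega(n)$ |
| Globally stable BARNE | repeated with patient agents, symmetric, any $k$ | $\bar f<n/2$ | not determined |

## 6 Conclusion

Forced errors are a general way to obtain stability. In every finite symmetric game with communication, a secret attack of random size gives an approximate globally stable BARNE, with the optimal worst-case order of error. When the game is repeated, adjusting the attack in response to complaints extends this to any Byzantine minority.

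Our errors are relative to the full payoff range. When the relevant incentive is much smaller than that range, as the checking cost is in the Verifier's dilemma, the exact analysis of [1] remains sharper. Two questions stay open: how much welfare a stable protocol can retain, and whether the bound $n/2$ in Theorem 3 can be exceeded.

## Appendix A: BAR-strong equilibria below $n^{2/3}$

We prove part 1 of Theorem 4. The protocol adds hidden noise to the action counts. The noise is much larger than any shift a coalition can cause, but too small for the coalition to detect.

Let $\delta=\bar f+\bar g\ge1$ and $\eta=(3k^2\delta^{3/2}/n)^{1/3}$. We obtain error $7\eta$, which is below the stated bound. We may assume $\eta<1$. Put
$$s=\lceil\delta/\eta\rceil,\qquad r=\lceil2k\delta^{3/2}/\eta^2\rceil,\qquad m=kr.$$
Then $\delta\le s\le2\delta/\eta$, $(k-1)s\le r$ and $2\delta\le m\le\eta n$.

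### A.1 The protocol

The public coin independently draws a uniform leader and a uniform set $D$ of $m$ agents. The leader privately draws $z_1,\dots,z_{k-1}$ independently and uniformly from $\{-s,\dots,s\}$. It sets $z_k=-\sum_{a<k}z_a$ and $Z=(r+z_a)_{a\le k}$, which is a histogram of $m$ actions.

The leader deals these actions privately to the members of $D$ in uniformly random order, and they play them. A member who receives no action plays a fixed default.

The agents outside $D$ play a Nash equilibrium $\sigma^D$ of the finite game among themselves obtained by averaging payoffs over $Z$. Let $v_i^D$ be $i$'s payoff in that equilibrium.

### A.2 The effect of a coalition

Let a set $C$ with $|C|\le\delta$ behave arbitrarily. Condition on $D$ and on a leader outside $C$, and fix $i\notin D$. We claim that $i$'s expected payoff is at most $v_i^D+2\eta$. If $i\notin C$, we claim that it is also at least $v_i^D-2\eta$.

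Let $X$ be the list of actions dealt to $D\cap C$, and let $\omega$ denote the coalition's coins. The coalition's actions are functions of $(X,\omega)$. For $j\notin D$, let $\xi_j\sim\sigma_j^D$ be independent draws. These are the actual actions when $j\notin C$, and unobserved fictitious draws when $j\in C$.

Agent $i$ faces the histogram $Z+S+y$. Here $S$ is the histogram of $(\xi_j)_{j\notin D\cup\{i\}}$, and $y$ records the changes made by $C\setminus\{i\}$. The vector $y$ is a function of $(X,\omega,\xi)$. Its entries sum to zero, and $\|y\|_1\le2\delta$. Extend $u_i$ by zero to vectors with a negative entry. We make two replacements.

*First, replace $X$ by a list $X'$ of independent uniform actions, independent of everything else.* Let $p_j$ be the distribution of the $j$-th entry of $X$, given $Z$ and the earlier entries. Let $\pi$ be the uniform distribution on $A$. Since the actions are sampled without replacement, $\mathbb E[p_j\mid Z]=Z/m$ and
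$$\mathbb E\|p_j-Z/m\|_2^2\le\frac{j-1}{(m-j+1)^2}\le\frac{4\delta}{m^2}.$$
Also $\mathbb E\|z\|_2^2=2(k-1)s(s+1)/3\le\frac43ks^2$, and $4\delta\le2ks^2$. Hence $\mathbb E\|p_j-\pi\|_2^2\le4ks^2/m^2$.

The chain rule for relative entropy, together with $\mathrm{KL}(p\,\|\,\pi)\le k\|p-\pi\|_2^2$, gives
$$\mathrm{KL}\big((Z,X)\,\|\,(Z,X')\big)\le\frac{4\delta k^2s^2}{m^2}=\frac{4\delta s^2}{r^2}.$$
By Pinsker's inequality, the replacement changes the expected payoff by at most $s\sqrt{2\delta}/r\le\sqrt2\,\eta/k\le\eta$.

*Second, delete $y$.* Given $(X',\omega,\xi)$, both $y$ and $i$'s action are fixed. The first $k-1$ coordinates of $Z$ are uniform on a cube of side $2s+1$, and they determine the last one. So the total variation distance between $Z+y$ and $Z$ is at most $2\delta/(2s+1)\le\eta$.

After both replacements, $i$ faces $Z+S$, and its action is independent of $Z+S$. Its payoff is thus at most $v_i^D$, with equality if it plays $\xi_i$. This proves both claims.

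Now let $v_i=\mathbb E[\mathbf 1_{i\notin D}\,v_i^D]$. The event $i\in D$ and the event that the leader lies in $C$ each have probability at most $\eta$. Whatever $C$ does,
$$U_i\le v_i+4\eta\ \text{ for all }i,\qquad U_i\ge v_i-3\eta\ \text{ for all }i\notin C.$$
Use the lower bound with $C=F$. The upper bound with $C=\emptyset$ then gives condition 1 of Definition 2, and with $C=F\cup G$ it gives condition 2. Both hold with error $7\eta$. ∎

## Appendix B: Impossibility above $n^{2/3}$

Let $A=\{0,1\}$, let $12n^{2/3}\le f\le n-1$, and put $d=f+1$. For an integer $c$, let $I_c$ be the set of integers within distance $d/8$ of $c+d\mathbb Z$. Write $I=I_0$ and $I'=I_{\lfloor d/2\rfloor}$. The distance between these two sets is at least $d/4-1/2>1$. Let $y_i$ be the number of agents other than $i$ who play 1.

**Lemma 3.** *For every protocol and every agent $i$, there is a set $F\not\ni i$ of size $f$ with the following property. For every $c$, the members of $F$ can make $y_i\in I_c$ with probability at least $47/48$, by communicating as prescribed and changing only their final actions.*

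*Proof.* Let $(a_j)$ be the prescribed random profile. Put $S=\sum_{j\ne i}a_j$ and $\hat S=\frac{n-1}f\sum_{j\in F}a_j$. For a fixed profile and a uniformly random $F\subseteq N\setminus\{i\}$ of size $f$, the hypergeometric variance bound gives $\mathbb E(\hat S-S)^2\le n^2/(4f)$. Some fixed $F$ therefore satisfies this bound in expectation over the profile. For that $F$,
$$\Pr\big(|\hat S-S|>f/12\big)\le36n^2/f^3\le1/48 .$$

The coalition rounds $\hat S$ to a nearest integer $S'$. It chooses $x\in\{0,\dots,f\}$ with
$$S'-\sum_{j\in F}a_j+x\equiv c\pmod d,$$
and has exactly $x$ of its members play 1. Then $y_i$ is within $|S'-S|$ of $c+d\mathbb Z$. Outside the exceptional event, $|S'-S|\le f/12+1/2\le d/8$. ∎

*Proof of part 2 of Theorem 4.* Action 0 pays $1/2$. Action 1 pays $0$ if $y_i\in I$, and $1$ otherwise. Let $p$ be the probability that $i$ plays 1 in a fault-free execution. The attacks of Lemma 3 do not change $p$.

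If $F$ steers $y_i$ into $I$, then communicating as prescribed and always playing 0 gains at least $p/2-1/48$. If $F$ steers $y_i$ into $I'$, then always playing 1 gains at least $(1-p)/2-1/48$. One of these gains is at least $11/48>1/5$. This violates condition 2 of Definition 2 with $G=\{i\}$. ∎

*Proof of part 3 of Theorem 4.* Action 0 pays $1/4$. Action 1 pays $0$ if $y_i$ lies in the agent's bad set, and $1$ otherwise. The bad set is $I$ for odd agents and $I'$ for even agents.

Since $|y_1-y_2|\le1$, agents 1 and 2 are never both in their bad sets. With no faults, one of them, say $i$, therefore obtains at least $1/2$ by communicating as prescribed and always playing 1. Let $p$ be the probability that the protocol makes $i$ play 1. The condition at $0$ gives $1/2-\varepsilon\le1/4+3p/4$, that is, $p\ge(1-4\varepsilon)/3$.

With $f$ faults, action 0 guarantees $1/4$. Steering $y_i$ into $i$'s bad set holds the obedient payoff to at most $(1-p)/4+1/48$. Hence
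$$\varepsilon\ \ge\ \frac p4-\frac1{48}\ \ge\ \frac1{16}-\frac\varepsilon3,$$
which gives $\varepsilon\ge3/64$. ∎
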